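# WHEN DOES AN APPROXIMATE ENERGY FORCE TIED ATTENTION? A SHARP RIGIDITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Energy interpretations of attention tie the values to the keys. For generic memories, tying is known to be necessary for an exact potential at every temperature. We determine when this conclusion survives approximation. Consider $F(q)=U^\top\operatorname{softmax}(\beta Kq)$ with isotropic queries and $P$ random unit keys in $\mathbb R^d$, where $P$ grows at any rate up to exponential in $d$. There is a sharp threshold at the inverse temperature $\beta_c$ where the attention weights condense. Above it, simultaneously for all $U$, the distance from $F$ to the set of *all* gradient fields is comparable to the distance from $U$ to the tied values. If $\beta/\beta_c\to b>1$ and $d^{-1}\log P\to\alpha$, the best constant comparing squared curl with the squared untied part of the Jacobian converges to $\frac12\bigl(1-\frac1{b(2e^{2\alpha}-1)}\bigr)$. Below the threshold this constant tends to zero, and exponentially large memories approximate the gradient of every polynomial of bounded degree. Rigidity extends to constant metrics and independent heads, and gives well-conditioned certificates from $O(P\log(Pd))$ queries.

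## 1 INTRODUCTION

Attention whose values equal its keys is the gradient of a log-sum-exp function. This identity underlies modern Hopfield networks (Ramsauer et al., 2021), and Transformer layers derived from energies inherit the same weight sharing (Hoover et al., 2023; Xu et al., 2026). An untied layer will rarely have an exact potential, but an approximate one could still explain much of its behavior. Can attention be close to the gradient of some energy, of any form, while its values remain far from tied?

Existing criteria concern exact potentials. Im et al. (2016) study Jacobian symmetry for auto-encoders, and Smart et al. (2025) give the corresponding condition for attention. The closest work, Anonymous (2026), reduces this condition to finitely many equations. It shows that generic keys force the values to be a common multiple of the keys plus a translation, whatever the temperature. Its approximate certificate depends on a singular value that must be checked for each memory, and a four-key example shows that this value degenerates when two pair sums nearly coincide. That work leaves open whether typical large memories are well conditioned. Its distance bounds also compare a map only with other attention maps on the same keys.

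We answer both questions for isotropic random memories. The answer depends on temperature, which plays no role in the exact theory. When attention concentrates on a few keys, no energy approximates an attention map better, up to a constant factor, than a tied one. When attention is diffuse, there are approximate gradients that no tied map explains, even if all pair sums are well separated. We compute the limiting optimal conditioning constant on both sides.

The threshold is the condensation point of the random energy model (Derrida, 1981; Ruelle, 1987). Lucibello and Mézard (2024) locate it for dense associative memories, and Biroli et al. (2024) relate it to memorization in diffusion models. Bruno et al. (2026) prove limit laws for attention at one query in fixed dimension. We use the classical Poisson description of the weights. The additional difficulty is an infimum over $Pd$ value parameters, which may depend on the entire memory or be supported on one exceptional key.

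Our main step approximates the squared curl, in operator norm, by Dirichlet forms of a geometric graph on the keys. It recalls the recovery of random point configurations from pairwise directions (Hand et al., 2018). The spectral estimate we need is of the kind studied for random geometric graphs by Liu et al. (2023).

## 2 SETUP AND APPROXIMATE POTENTIALS

Let the rows $k_1,\dots,k_P$ of $K$ be independent and uniform on the unit sphere of $\mathbb R^d$. All limits are taken as $d\to\infty$, with

$$P\to\infty,\qquad \frac{\log P}{d}\to\alpha\in[0,\infty),\qquad \frac{\beta}{\beta_c}\to b\in(0,\infty),\qquad \beta_c=d\,P^{2/d}\sqrt{1-P^{-2/d}}. \tag{1}$$

Put $\rho=1-e^{-2\alpha}$. When $\alpha=0$, we have $\beta_c\sim\sqrt{2d\log P}$.

Write $s=\operatorname{softmax}(\beta Kq)$, $J=\operatorname{diag}(s)-ss^\top$ and $m=K^\top s$. For effective values $U\in\mathbb R^{P\times d}$ with rows $u_i$, set

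$$F_U=U^\top s,\qquad A_U=\beta^{-1}DF_U=U^\top JK=\sum_i s_i\,u_i(k_i-m)^\top .$$

The symbol $\mathbb E_q$ averages over a uniform unit query with the keys fixed, and $L^2$ refers to this average. For vectors and matrices with $P$ rows, we use the normalized product $\langle X,X'\rangle=P^{-1}\sum_iX_i\cdot X'_i$ and its norm $\|X\|$. Single bars denote Euclidean length.

The *tied* values form the space $\mathcal C_K=\{cK+\mathbf 1v^\top:c\in\mathbb R,\ v\in\mathbb R^d\}$. They give exact gradients, and almost surely no other values do (Anonymous, 2026, Corollary 2). Let $\Delta(U)$ be the normalized distance from $U$ to $\mathcal C_K$. Define

$$Q(U)=\mathbb E_q\|A_U\|_F^2,\qquad \Gamma(U)=\tfrac12\mathbb E_q\|A_U-A_U^\top\|_F^2,\qquad \kappa_K=\inf_U\frac{\Gamma(U)}{\min_{U_0\in\mathcal C_K}Q(U-U_0)}.$$

Thus $\kappa_K$ measures how much of the untied Jacobian must appear as curl. As a ratio, it is unaffected by the overall size of the Jacobian. At the level of fields, put

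$$E_{\rm all}(U)=\inf_{\Phi\in C^2(\mathbb R^d)}\|F_U-\nabla\Phi\|_{L^2},\qquad E_{\rm tied}(U)=\min_{U_0\in\mathcal C_K}\|F_U-F_{U_0}\|_{L^2}.$$

Infima of ratios exclude zero denominators. Random limits hold in probability, and "with high probability" means with probability tending to one over the keys. Positive constants $c,C$ depend only on $\alpha,b$ unless indicated otherwise.

## 3 THE RIGIDITY THRESHOLD

**Theorem 1 (Sharp threshold).** *Assume (1).*

1. *If $b>1$, then*
$$\kappa_K\longrightarrow\kappa=\frac12\left(1-\frac{1}{b\,(2e^{2\alpha}-1)}\right),\qquad \inf_U\frac{\Gamma(U)}{\Delta(U)^2}\longrightarrow\lambda=\frac{(1-\rho)^2(1+\rho)(b-1)}{3b^2}\,\kappa. \tag{2}$$
*Moreover, with high probability every $U\in\mathbb R^{P\times d}$ satisfies*
$$c\,\Delta(U)\le E_{\rm all}(U)\le E_{\rm tied}(U)\le2\Delta(U). \tag{3}$$

2. *If $b<1$, then $\kappa_K\to0$ and $\inf_U E_{\rm all}(U)/E_{\rm tied}(U)\to0$.*

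For subexponential memories, the limit of $\kappa_K$ is $\frac12(1-1/b)_+$, so rigidity sets in continuously. For exponential memories, it jumps at $b=1$ from zero to $\rho/(1+\rho)$.

The potential in (3) may depend on the keys and values. It need not be convex or belong to any parametric family. Sections 4 and 5 prove the two parts.

## 4 CONDENSED ATTENTION IS RIGID

### 4.1 Curl is a Dirichlet form on the keys

Around each key take a spherical cap of measure $L/P$, where $L\sim(\log P)^2$ is specified in Appendix A.2. Define

$$W_{ij}=\frac{P}{L^2}\Pr\nolimits_q\{q\text{ lies in the caps of both }k_i\text{ and }k_j\},\qquad \mathcal D(X)=\langle X,(I-W)X\rangle .$$

The matrix $W$ is positive semidefinite and has nonnegative entries. Decompose each value as $u_i=a_ik_i+v_i$ with $v_i\perp k_i$, and collect the components in $a\in\mathbb R^P$ and $V\in\mathbb R^{P\times d}$. We also use the tangential curl

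$$B_U=\Pi(A_U-A_U^\top)\Pi,\qquad \Pi=I-qq^\top,\qquad \Gamma_{\rm tan}(U)=\tfrac12\mathbb E_q\|B_U\|_F^2 .$$

The notation $\approx$ means equality up to $o(1)\|U\|^2$, where the $o(1)$ does not depend on $U$.

**Proposition 2 (Limiting quadratic forms).** *Let $b>1$. The row sums of $W$ tend to one uniformly, and*

$$\max_{a\perp\mathbf 1}\ \langle a,Wa\rangle/\|a\|^2\longrightarrow\rho. \tag{4}$$

*With $g=(1-\rho)(b-1)/(3b^2)$ and $\theta=(1-\rho)(b-1)/(2b)$,*

$$\begin{aligned} Q(U)&\approx g\,\big[(1-\rho)\|a\|^2+\rho\,\mathcal D(a)+\mathcal D(V)\big],\\ \Gamma(U)&\approx g\,\big[(\rho+\theta)\,\mathcal D(a)+\mathcal D(V)\big],\\ \Gamma_{\rm tan}(U)&\approx g\,\big[\theta\,\mathcal D(a)+\mathcal D(V)\big]. \end{aligned} \tag{5}$$

Appendix A gives the proof. The coefficient $\theta$ comes from queries at which two keys both receive weight of order one. Such queries detect a difference between their scales $a_i$ and $a_j$.

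*Proof of Theorem 1, part 1.* Adding a tied matrix to $U$ changes none of the quantities in the theorem, so let $U\perp\mathcal C_K$. Then $\Delta(U)=\|U\|$ and $a\perp\mathbf 1$. The mean row of $V$ is $-P^{-1}K^\top a$. Its length is $o(\|U\|)$, because $\mathbb E\|K^\top K/P\|_F^2\le P^{-1}+d^{-1}$. By (4),

$$\mathcal D(a)\ge(1-\rho)\|a\|^2-o(\|U\|^2),\qquad \mathcal D(V)\ge(1-\rho)\|V\|^2-o(\|U\|^2). \tag{6}$$

Note that $\rho+\theta\le1$, $\kappa=(\rho+\theta)/(1+\rho)$ and $\lambda=g(1-\rho)(\rho+\theta)$. Substituting (6) into (5) gives

$$\Gamma(U)\ge(\lambda-o(1))\|U\|^2,\qquad \Gamma(U)\ge\kappa\,Q(U)-o(\|U\|^2).$$

These imply both lower bounds in (2).

For the upper bounds, take a maximizer $a$ in (4) with $\|a\|=1$, and set $U=\operatorname{diag}(a)K$. This matrix is orthogonal to $K$, and the mean rows of $U$ and $K$ tend to zero. Hence $\Delta(U)\to1$. Equation (5) gives $\Gamma(U)\to\lambda$ and, uniformly in $x\in\mathbb R$,

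$$Q(U-xK)=g\,[1-\rho^2+(1-\rho)x^2]+o(1+x^2).$$

Translations of the values do not affect $Q$. The ratio defining $\kappa_K$ therefore tends, for this $U$, to $\lambda/(g(1-\rho^2))=\kappa$.

To prove (3), again let $U\perp\mathcal C_K$. Each row of $B_U$ is a tangent vector field on the sphere. Let $\operatorname{div}B_U$ collect their spherical divergences. Since $B_U$ is skew and Hessians are symmetric, integration by parts gives, for every $\Phi\in C^2$,

$$\beta\,\Gamma_{\rm tan}(U)=\mathbb E_q\langle D(F_U-\nabla\Phi),B_U\rangle_F=-\mathbb E_q\,(F_U-\nabla\Phi)\cdot\operatorname{div}B_U. \tag{7}$$

The left side is at least $c\beta\|U\|^2$ by (5) and (6). Appendix A.6 shows that $\|\operatorname{div}B_U\|_{L^2}\le C\beta\|U\|$. Cauchy–Schwarz proves the first inequality in (3). The second holds because tied fields are gradients. For the third, Lemma 6 gives $\mathbb E_qs_i\le3/P$ for every $i$, so $\|F_U\|_{L^2}^2\le\mathbb E_q\sum_is_i|u_i|^2\le3\|U\|^2$. □

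### 4.2 Constant metrics and several heads

For symmetric positive-definite $H$, we have $HF_U=F_{UH}$. Thus (3) gives, simultaneously for all $U$ and $H$,

$$c\,\Delta(UH)\le\inf_\Phi\|HF_U-\nabla\Phi\|_{L^2}\le2\Delta(UH).$$

Approximate compatibility with a constant metric is therefore measured by a least-squares residual of the parameters. Independent heads also cannot compensate for one another.

**Corollary 3 (No cancellation between heads).** *Let $b>1$, and fix a number of heads with independent memories and common $P,\beta$. With high probability, for all values $U^1,U^2,\dots$, the sum $F$ of the heads satisfies*

$$\frac{\mathbb E_q\|DF-DF^\top\|_F^2}{2\beta^2}\ge(\lambda-o(1))\sum_h\Delta(U^h)^2,\qquad \inf_\Phi\|F-\nabla\Phi\|_{L^2}^2\ge c\sum_h\Delta(U^h)^2 .$$

*Each $\Delta$ refers to its own head's keys, and $c$ may depend on the number of heads.*

The cross terms between heads vanish uniformly in the values (Appendix A.7).

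## 5 DIFFUSE ATTENTION ADMITS OTHER ENERGIES

Below the threshold, the softmax denominator is nearly constant on most of the sphere. The following constructions exploit this and prove part 2 of Theorem 1. Call a sequence of values *untied but nearly conservative* if

$$\frac{\Gamma(U)}{\min_{U_0\in\mathcal C_K}Q(U-U_0)}\to0\qquad\text{and}\qquad\frac{E_{\rm all}(U)}{E_{\rm tied}(U)}\to0 .$$

**Theorem 4 (Loss of rigidity).** *Let $b<1$.*

1. *If $\alpha=0$, the values $u_i=\sigma_ik_i$, with independent uniform signs $\sigma_i$, are untied but nearly conservative.*
2. *If $\alpha>0$, so are the values $u_i=Sk_i$, for deterministic diagonal sign matrices with $|\operatorname{tr}S|\le1$.*
3. *If $\alpha>0$, let $\Phi_d$ be deterministic polynomials of bounded degree with $\|\nabla\Phi_d\|_{L^2}=1$. There are values with $\mathbb E\|U\|^2=O(1)$ and $\|F_U-\nabla\Phi_d\|_{L^2}\to0$.*

Appendix B proves the theorem. In part 1, the keys are uniformly nearly orthogonal, so distinct pair sums are at distance at least $\sqrt2-o(1)$. This loss of conditioning involves no near collision.

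Part 2 displays the transition for a single choice of values. For $u_i=Sk_i$, both $\|a\|$ and the mean row tend to zero. Hence $\Gamma(U)/Q(U)\to1$ for $b>1$ by Proposition 2, whereas $\Gamma(U)/Q(U)\to0$ for $b<1$. This symmetric value matrix yields an approximate energy below the threshold and none above it.

## 6 FINITE-QUERY CERTIFICATION

For probes $q_1,\dots,q_N$, put $\Gamma_N(U)=(2N)^{-1}\sum_n\|A_U(q_n)-A_U(q_n)^\top\|_F^2$. Anonymous (2026, Theorem 5) shows that enough random probes give this form the correct kernel. In the condensed phase, we can also bound its condition number.

**Theorem 5 (Number of probes).** *Let $b>1$. With high probability, the memory has the following properties for all $0<\eta,\varepsilon<1$.*

1. *For $N\ge CP\log(Pd/\eta)$ independent uniform probes, with probability at least $1-\eta$, every $U$ satisfies $\frac\lambda4\Delta(U)^2\le\Gamma_N(U)\le\Delta(U)^2$.*
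2. *For any $N$ probes, some $U\notin\mathcal C_K$ satisfies $\Gamma_N(U)\le16(N/P)\Delta(U)^2$.*
3. *For each fixed $U$ with $\max_i|u_i|\le1$, and $N\ge C\varepsilon^{-2}\log(2/\eta)$ independent uniform probes, the bounds in item 1 hold up to an additive $\varepsilon^2$ with probability at least $1-\eta$.*

*Proof.* Equations (2) and (5), with $g\le1/12$, give $\frac\lambda2\Delta^2\le\Gamma\le\frac12\Delta^2$ with high probability. At each query,

$$\tfrac12\|A_U-A_U^\top\|_F^2\le8\Big(\sum_is_i|u_i|\Big)^2\le8P\|U\|^2. \tag{8}$$

We use the matrix Chernoff bound (Tropp, 2012). The average of $N$ independent positive semidefinite $n\times n$ matrices, with mean $I$ and norm at most $M$, has spectrum in $[1/2,3/2]$ except with probability $2ne^{-N/(10M)}$. Apply it on $\mathcal C_K^\perp$ with the inner product defined by $\Gamma$, taking $n\le Pd$ and $M=16P/\lambda$. This proves item 1.

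For item 2, choose $i$ with $\sum_ns_i(q_n)\le N/P$. Let the only nonzero row of $U$ be a unit vector $u_i$ orthogonal to $k_i-P^{-1}\sum_jk_j$. Then $\Delta(U)^2=(P-1)/P^2$, while (8) gives $\Gamma_N(U)\le8N/P^2$.

In item 3, the summands lie in $[0,8]$. Bernstein's inequality gives $|\Gamma_N-\Gamma|\le\Gamma/2+\varepsilon^2$ with the stated probability. □

The count in item 1 is thus optimal up to its logarithm. Testing a single bounded value matrix needs a number of probes independent of $P$ and $d$.

## 7 DISCUSSION AND CONCLUSION

Exact and approximate energy compatibility behave differently. For a large isotropic memory, the exactly conservative values are the same at every temperature, but they account for all approximately conservative maps only when attention condenses. In that regime, weight tying is necessary even for an approximate energy. In the diffuse regime, other energies are available.

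The results concern independent spherical keys, isotropic queries and mean-square errors. They do not cover the critical window $b=1$, and we have not estimated convergence rates. They also do not exclude Lyapunov functions whose gradients differ from the attention map. Correlated and learned keys remain to be studied.

## A PROOF DETAILS FOR THE CONDENSED PHASE

Unsubscripted expectations include both keys and queries. We write $v^{\otimes2}=vv^\top$.

### A.1 Scores near their maximum

The overlap $x_i=k_i\cdot q$ has density $c_d(1-x^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. It satisfies the standard cap bound

$$\Pr(x_i>x)\le(1-x^2)^{(d-1)/2}\qquad(0\le x\le1). \tag{9}$$

Define $r$ by $\Pr(x_i>r)=1/P$. Put $\gamma=(d-3)r/(1-r^2)$, and call $t_i=\gamma(x_i-r)$ the *score* of key $i$. Let $p(t)/P$ be its density. Then

$$r^2\to\rho,\qquad dr^2\asymp\log P,\qquad\gamma\sim\beta_c,$$

$$p(t)\le2e^{-t}\quad(t\in\mathbb R),\qquad p(t)=e^{-t+O(t^2/\log P)+o(1)}\quad(|t|\le c\log P). \tag{10}$$

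To verify these claims, note that $dr^2\to\infty$ by the central limit theorem, and that (9) keeps $r$ away from one. The function $\log p$ is concave, has slope $-1$ at zero, and has second derivative $O(1/(dr^2))$ on $|t|\le cdr^2$. Since $\int_0^\infty p=1$, dominated convergence gives $p(0)\to1$. Taking logarithms in the formula for $p(0)$ yields

$$-\tfrac{d-3}{2}\log(1-r^2)=\log P+O(\log(dr^2)).$$

The left side has order $dr^2$, so it is asymptotic to $\log P$. All the claims follow.

Set $b_d=\beta/\gamma\to b$, $\omega_i=e^{b_dt_i}$ and $Z=\sum_i\omega_i$, so that $s_i=\omega_i/Z$. For the rest of Appendix A, assume $b>1$.

By (10), the scores converge to a Poisson process of intensity $e^{-t}dt$. Also $\Pr(\max_it_i>M)\le2e^{-M}$ and $\mathbb E\sum_i\omega_i1_{t_i<-M}\le Ce^{-cM}$. Since $1/Z$ is tight,

$$\lim_{M\to\infty}\limsup_{d\to\infty}\mathbb E\sum_is_i1_{|t_i|>M}=0. \tag{11}$$

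The ranked weights therefore converge in law, in $\ell^1$, to the Poisson–Dirichlet distribution with parameters $(\tau,0)$, where $\tau=1/b$. Its moments are (Pitman, 2006, Chapters 3–4)

$$\mathbb E\sum_is_i^n=\prod_{j=1}^{n-1}\Big(1-\frac\tau j\Big),\qquad\mathbb E\sum_{i\ne j}s_i^2s_j^2=\frac{\tau(1-\tau)^2}{6}.$$

For $i\ne j$, define $G^1_{ij}=-(J^2)_{ij}=s_is_j(s_i+s_j-|s|^2)$ and $G^2_{ij}=s_i^2s_j^2$. The sum of the $G^1_{ij}$ is $\operatorname{tr}J^2=|s|^2-2\sum_is_i^3+|s|^4$. Consequently

$$\mathbb E\sum_{i\ne j}G^n_{ij}\to g_n,\qquad g_1=\frac{\tau(1-\tau)}3,\quad g_2=\frac{\tau(1-\tau)^2}6. \tag{12}$$

In this notation, $g=(1-\rho)g_1$ and $\theta=(1-\rho)g_2/g_1$.

### A.2 Two keys near one query

Let $\ell=2\log\log P$, and take the cap of $k_i$ to be $\{q:t_i\ge-\ell\}$. By (10), its measure is $L/P$ with $L\sim(\log P)^2$. We have $W_{ij}\le1/L$ and $\mathbb E[W_{12}\mid k_1]=1/P$.

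By Bayes' rule, $PW_{12}$ is the density of $(k_1,k_2)$ conditional on $t_1,t_2\ge-\ell$, relative to the uniform law. Let $\Lambda_t$ be the corresponding density conditional on $(t_1,t_2)=t$. For fixed $t$,

$$\mathbb E|\Lambda_t-PW_{12}|\to0,\qquad\text{and }k_1\cdot k_2\to\rho\text{ under either conditional law}. \tag{13}$$

Indeed, both laws are rotation invariant, so they are determined by the law of

$$k_1\cdot k_2=x_1x_2+\sqrt{(1-x_1^2)(1-x_2^2)}\,\xi,$$

where $\xi$ is an independent coordinate of a uniform point on $S^{d-2}$. For $|t_1|,|t_2|\le\ell$, we have $x_i=r+o(1)$ and $x_1x_2=r^2+O(\ell^2/d)=r^2+o(d^{-1/2})$. Thus $\sqrt d\,(k_1\cdot k_2-r^2)/(1-r^2)$ converges to a standard normal variable in total variation, uniformly over these scores. Given $t_1,t_2\ge-\ell$, both scores are at most $\ell$ with probability tending to one. This proves (13).

Next put $h(t)=\min\{1,e^{b_d(t+\ell)}\}$ and $\psi(k_1,k_2)=P\,\mathbb E_q[h(t_1)h(t_2)]$. For every fixed $\delta\in(0,1)$,

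$$W_{12}\le\psi(k_1,k_2),\qquad\mathbb E[\psi(k_1,k_2)\mid k_1]\le\frac{CL^2}P,\qquad\psi(k_1,k_2)\le P^{-c_\delta}\ \text{ if }k_1\cdot k_2\le1-\delta. \tag{14}$$

The first bound holds because $h=1$ on the cap. The second follows from $\int hp\le CL$. For the third, fix a small $\varepsilon>0$. By (10) and $b>1$, queries with a score below $-\varepsilon\log P$ contribute at most $P^{-c\varepsilon}$ to $\psi$. At all other queries, $(k_1+k_2)\cdot q\ge2r(1-C\varepsilon)$. Since $|k_1+k_2|\le\sqrt{4-2\delta}$, such a query has overlap at least $r(1+\delta/8)$ with a fixed unit vector. By (10), this has probability at most $2P^{-1-c\delta}$.

Exchanging keys and queries in (14) gives a further consequence:

$$q\cdot q'\le1-\delta\ \Longrightarrow\ \Pr\nolimits_k\{k\text{ has score at least }-\ell\text{ at both }q\text{ and }q'\}\le P^{-1-c_\delta}. \tag{15}$$

### A.3 Estimates that hold at every key

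Put $y_i=k_i-rq$, and define

$$\delta_i=\sum_js_j\,\big|y_i\cdot y_j-(1-\rho)1_{i=j}\big|,\qquad\varepsilon_i=|(k_i-m)\cdot q|+\delta_i+\sum_js_j\delta_j .$$

**Lemma 6 (Uniform row estimates).** *With high probability, $\max_iP\,\mathbb E_qs_i\le3$. The maximum over $i$ of each of the following quantities tends to zero:*

$$\Big|\sum_jW_{ij}-1\Big|, \tag{R1}$$

$$\Big\|\sum_jW_{ij}(k_j-\rho k_i)^{\otimes2}\Big\|_F, \tag{R2}$$

$$P\,\mathbb E_q\,s_i\varepsilon_i, \tag{R3}$$

$$\Big\|P\,\mathbb E_q\,s_i\Big[(q-rk_i)^{\otimes2}+\sum_{j\ne i}s_jy_j^{\otimes2}\Big]\Big\|_F, \tag{R4}$$

$$\sum_{j\ne i}\big|P\,\mathbb E_qG^n_{ij}-g_nW_{ij}\big|\qquad(n=1,2). \tag{R5}$$

*Proof.* We first show that (R1)–(R5) have vanishing means for $i=1$, and then prove a tail bound strong enough for a union over all keys.

We use the following observation twice. Suppose bounded random vectors $e,e'$ are independent given $k_1$, with conditional laws invariant under rotations fixing $k_1$. Then

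$$k_1\cdot e\to0\quad\Longrightarrow\quad\mathbb E(e\cdot e')^2\to0, \tag{16}$$

because their components orthogonal to $k_1$ have mean squared inner product $O(1/d)$.

**Mean of (R1).** Given $k_1$, the sum over $j\ne1$ has mean $1-1/P$ and variance at most $1/L$. The remaining term is $1/L$.

**Mean of (R2).** Expand the squared norm as a sum over $j,j'$. Terms with $j=j'$, or with an index equal to one, contribute $O(1/L)$ in expectation. Each other term is $P^{-2}$ times an expectation in which $k_j,k_{j'}$ have conditional densities $PW_{1j},PW_{1j'}$. These expectations vanish by (13) and (16).

**Mean of (R3).** By exchangeability, the mean is $\mathbb E\sum_is_i\varepsilon_i$. By (11), it suffices to consider keys with scores in $[-M,M]$. For those keys $x_i=r+o(1)$, so $y_i$ is within $o(1)$ of $\sqrt{1-\rho}$ times a unit vector in $q^\perp$. Given $q$ and the scores, these unit vectors are independent and uniform. Their mutual inner products tend to zero, and the claim follows.

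**Mean of (R4).** Set $e_1=q-rk_1$ and $e_j=y_j$ for $j\ne1$. The terms with $|t_1|>M$ or $|t_j|>M$ have total expected trace at most $C\,\mathbb E\sum_js_j1_{|t_j|>M}$, which is controlled by (11). The remaining matrix is dominated in the semidefinite order by

$$X=P\,\mathbb E_q\,1_{|t_1|\le M}\sum_j1_{|t_j|\le M}\,e_j^{\otimes2}.$$

Expand $\mathbb E\|X\|_F^2$ using two independent queries $q,q'$. Condition on $|t_1|,|t_1'|\le M$, an event of probability $O_M(P^{-2})$. The queries are then independent given $k_1$, and $q\cdot q'\to\rho<1$.

Given the queries, the expected number of nonzero terms with $j=j'\ne1$ is always $O_M(1)$. It tends to zero in probability by (15), so these terms are negligible. The expected number of other nonzero terms is $O_M(1)$. Conditional on the indicators of such a term, (16) applies to $e_j,e'_{j'}$. Indeed, $k_1\cdot e_1=x_1-r\to0$, and $k_1\cdot y_j=k_1\cdot k_j-rx_1\to0$ for $j\ne1$. Hence $\mathbb E\|X\|_F^2\to0$.

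**Mean of (R5).** Write $G=G^n_{12}$ and $G_M=G\,1_{|t_1|,|t_2|\le M}$. We must show that $\mathbb E|P^2\mathbb E_qG-g_nPW_{12}|\to0$. Since $|G|\le s_1s_2$, equation (11) controls $P^2\mathbb E|G-G_M|$. Bayes' rule gives

$$P^2\,\mathbb E_qG_M=\int_{[-M,M]^2}p(t_1)p(t_2)\,\Lambda_t\,\overline G_t\,dt,\qquad\overline G_t=\mathbb E[G\mid K,(t_1,t_2)=t].$$

Fix $t$ and work under the law conditional on it. Draw two queries independently given $K$ and $t$. They are uniform on a $(d-3)$-sphere whose center has squared length tending to $2\rho/(1+\rho)$, by (13). Thus $q\cdot q'\to2\rho/(1+\rho)<1$.

The keys $k_3,\dots,k_P$ are independent of both queries. By (10) and (15), their two score processes converge to *independent* Poisson processes. The tail estimates preceding (11) extend this convergence to the sums of $\omega_j$ and $\omega_j^2$. Since $G$ is a bounded continuous function of those sums, $G(q)$ and $G(q')$ converge in law to independent copies. Hence $\overline G_t$ converges in mean square to a constant depending on $t$.

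By (13) and bounded convergence, $P^2\mathbb E_qG_M$ is within $o(1)$ in $L^1$ of $g_{n,M}PW_{12}$ for some constant $g_{n,M}$. Taking expectations and using (11) and (12) shows that $g_{n,M}\to g_n$ as $M\to\infty$.

**Passage to all keys.** Let $\chi(q)$ indicate that some score is at least $-\ell$. Inserting $\chi$ under $\mathbb E_q$ changes every statistic, for every $i$, by at most $CP\,\mathbb E_q(1-\chi)$. This has mean at most $CPe^{-L}\to0$. Let $R$ be any of the modified statistics for $i=1$, including $P\,\mathbb E_q\chi s_1$. Note that $\chi s_i\le h(t_i)$.

Each integrand is $\chi s_1$ times a bounded expression that is Lipschitz, in total variation, in the measure giving mass $s_l$ to $(l,k_l)$. In (R5), regard this expression as a vector with the $\ell^1$ norm. Replace a key $k_j$, $j\ne1$, by $k_j'$.

- If $\max(t_j,t_j')\ge-\ell$, then $h(t_j)+h(t_j')\ge1$, and the integrand changes by at most $Ch(t_1)$.
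- Otherwise $\chi$ is unchanged. When $\chi=1$, the other weights are $1-s_j$ times the softmax weights computed without key $j$. The weight of key 1 in that reduced softmax is at most $h(t_1)$.

In both cases, the change is at most $Ch(t_1)(h(t_j)+h(t_j'))$. Since $W_{1j}\le\psi(k_1,k_j)$, the statistic $R$ changes by at most

$$C\big(\psi(k_1,k_j)+\psi(k_1,k_j')\big).$$

Choose $\delta$ so that $P^2(2\delta)^{(d-1)/2}\to0$. Condition on $k_1$ and on the event that $k_1\cdot k_j\le1-\delta$ for all $j\ne1$. By (9), this event has probability $1-o(1/P)$. The other keys remain independent, and rotation invariance bounds the conditional mean of $R$ by $2\mathbb ER$.

Reveal those keys one at a time. By (14), the resulting martingale has increments at most $B=CP^{-c}$ and total conditional variance at most $v=CL^2P^{-c}$. Freedman's (1975) inequality bounds the probability of an upward deviation $\varepsilon$ by $\exp(-\varepsilon^2/(2v+2B\varepsilon))=o(1/P)$. A union bound gives $\max_iR_i\le2\mathbb ER+\varepsilon$ with high probability. The mean estimates and $P\,\mathbb Es_1=1$ complete the proof. □

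### A.4 The spectrum of the key graph

Let $\varphi_i\in L^2$ be $P/L$ times the indicator of the cap of $k_i$. Then $W$ has the same nonzero eigenvalues as $P^{-1}\sum_i\varphi_i^{\otimes2}$.

We use Theorem 3.1 of Rudelson and Vershynin (2007). For $P$ independent copies of a vector $\varphi$ of length at most $M$, with $\|\mathbb E\varphi^{\otimes2}\|_{\rm op}\le1$,

$$\mathbb E\Big\|P^{-1}\sum_i\varphi_i^{\otimes2}-\mathbb E\varphi^{\otimes2}\Big\|_{\rm op}\le CM\sqrt{\log P/P}$$

whenever the right side is below one. The bound is independent of dimension, so finite-dimensional projections extend it to $L^2$. Here $M^2=P/L$, and the bound tends to zero.

The operator $\mathbb E\varphi^{\otimes2}$ is the square of the operator that averages over caps. By the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2), the latter acts on harmonics of degree $n$ by $\mathbb E[\mathsf G_n(x_1)\mid t_1\ge-\ell]$, where

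$$\mathsf G_n(x)=\mathbb E_\xi\big(x+\mathrm i\sqrt{1-x^2}\,\xi\big)^n. \tag{17}$$

We have $\mathsf G_0=1$, $\mathsf G_1(x)=x$ and $|\mathsf G_n(x)|\le|x|+(d-1)^{-1/2}$ for $n\ge1$. Conditional on $t_1\ge-\ell$, also $x_1\to\sqrt\rho$. The two largest eigenvalues of $W$ therefore tend to $1$ and $\rho$. By (R1) and this gap, the leading eigenvector is asymptotically parallel to $\mathbf 1$. This proves (4).

### A.5 Proof of the quadratic-form identities

The norm of a symmetric matrix is at most its largest absolute row sum. Also, $J\mathbf 1=0$ gives $(J^2)_{ii}=\sum_{j\ne i}G^1_{ij}$ and $J_{ii}^2=\sum_{j\ne i}(G^1_{ij}-G^2_{ij})$. Writing $\circ$ for the entrywise product, (R1) and (R5) thus imply, in operator norm,

$$P\,\mathbb E_qJ^2=g_1(I-W)+o(1),\qquad P\,\mathbb E_q(J\circ J)=(g_1-g_2)I+g_2W+o(1). \tag{18}$$

**The Jacobian norm.** Let $Y$ have rows $y_i$, so that $JK=JY$. For any matrix $X$ with $P$ rows, row $j$ of $JX$ is $s_j(X_j-\bar X)$, where $\bar X=\sum_is_iX_i$. Therefore

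$$\Big|\|X^\top JY\|_F^2-(1-\rho)\operatorname{tr}(X^\top J^2X)\Big|\le\sum_js_j\delta_j|X_j-\bar X|^2\le2\sum_is_i\varepsilon_i|X_i|^2.$$

By (R3) and (18),

$$\mathbb E_q\|X^\top JK\|_F^2=g\,\mathcal D(X)+o(\|X\|^2). \tag{19}$$

For $X\in\mathbb R^{P\times d}$, Cauchy–Schwarz with (R1) and (R2) gives

$$P^{-1}\sum_{i,j}W_{ij}\,a_j\,X_i\cdot(k_j-\rho k_i)=o(\|a\|\|X\|).$$

Taking $X=\operatorname{diag}(a)K$ and $X=V$ shows that $\langle U,WU\rangle\approx\rho\langle a,Wa\rangle+\langle V,WV\rangle$. Together with (19), this proves the first line of (5).

**The curl.** We have $\Gamma(U)=Q(U)-\mathbb E_q\operatorname{tr}A_U^2$ and

$$\operatorname{tr}A_U^2=\operatorname{tr}\big[(J^{1/2}YU^\top J^{1/2})^2\big].$$

Write $YU^\top=(1-r^2)\operatorname{diag}(a)+T$. Then $T_{ji}=y_j\cdot u_i$ for $j\ne i$, and $T_{ii}=-r(q-rk_i)\cdot u_i$. Since $0\preceq J\preceq\operatorname{diag}(s)$, estimate (R4) gives

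$$\mathbb E_q\|J^{1/2}TJ^{1/2}\|_F^2\le\mathbb E_q\sum_{i,j}s_is_jT_{ji}^2=o(\|U\|^2).$$

The corresponding mean square for $\operatorname{diag}(a)$ is at most $3\|a\|^2$. By Cauchy–Schwarz and (18),

$$\mathbb E_q\operatorname{tr}A_U^2\approx(1-\rho)^2\,\mathbb E_q\,a^\top(J\circ J)a\approx g\,\big[(1-\rho)\|a\|^2-\theta\,\mathcal D(a)\big].$$

Subtracting this from $Q(U)$ proves the second line.

**The tangential curl.** Skew symmetry gives $\Gamma_{\rm tan}(U)=\Gamma(U)-\mathbb E_q|A_Uq-A_U^\top q|^2$. The term $A_Uq$ is negligible by (R3), since $|A_Uq|^2\le2\sum_is_i\varepsilon_i|u_i|^2$. Moreover,

$$A_U^\top q=rK^\top Ja+\sum_is_i\big((q-rk_i)\cdot u_i\big)(k_i-m). \tag{20}$$

The last sum has mean square $o(\|U\|^2)$ by (R4). Applying (19) to $X=a$ gives $\mathbb E_q|A_U^\top q|^2\approx\rho g\,\mathcal D(a)$. This proves the third line and completes Proposition 2. □

### A.6 The divergence bound

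Put $w_i=s_i(k_i-m)$, so that $B_U=\sum_i[(\Pi u_i)(\Pi w_i)^\top-(\Pi w_i)(\Pi u_i)^\top]$. The derivative

$$Dw_i=\beta s_i\big[(k_i-m)^{\otimes2}-K^\top JK\big]$$

has nuclear norm at most $5\beta s_i$. For a vector field $X$ and a tangent field $e$,

$$D_e(\Pi X)=\Pi D_eX-(X\cdot e)q-(X\cdot q)e,$$

$$\operatorname{div}(\Pi X)=\operatorname{tr}(\Pi\,DX\,\Pi)-(d-1)X\cdot q,\qquad\operatorname{div}(Xe^\top)=X\operatorname{div}e+D_eX.$$

These identities and Jensen's inequality give

$$|\operatorname{div}B_U|^2\le C\sum_is_i\Big[\beta^2|u_i|^2+d^2|u_i|^2\max_jx_j^2+d^2(u_i\cdot q)^2\Big].$$

Let $\zeta^2=20\log P/d$. For every unit vector $e$, inequality (9) and $\mathbb E_q(e\cdot q)^4\le3/d^2$ imply $\mathbb E_q(e\cdot q)^21_{|e\cdot q|>\zeta}\le2/(dP^3)$. Since $\mathbb E_qs_i\le3/P$, both $\mathbb E_qs_i(e\cdot q)^2$ and $\mathbb E_qs_i\max_jx_j^2$ are at most $C\log P/(dP)$. Finally $d\log P\le C\beta^2$, so $\mathbb E_q|\operatorname{div}B_U|^2\le C\beta^2\|U\|^2$.

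### A.7 Independent heads

Subtract the tied part of each head. Consider two heads, and mark the second by primes. With $\delta_i^*=\sum_ls'_l|y_i\cdot y'_l|$, add to Lemma 6 the statistics

$$P\,\mathbb E_q\,s_i\Big(\delta_i^*+\sum_js_j\delta_j^*\Big),\qquad\Big\|P\,\mathbb E_q\,s_i\sum_ls'_l(y'_l)^{\otimes2}\Big\|_F,$$

and their counterparts with the heads exchanged. Their means vanish by the arguments for (R3) and (R4), with the second key drawn from the other memory. The martingale argument applies to all $2P$ keys, using the product of the two cutoffs. Their maxima therefore tend to zero.

As in the derivation of (19), the first statistic gives

$$\mathbb E_q\big|\langle X^\top JY,\,X'^\top J'Y'\rangle_F\big|=o(\|X\|^2+\|X'\|^2).$$

The second shows that both factors in

$$\operatorname{tr}(A_UA'_{U'})=\operatorname{tr}\big[(J^{1/2}YU'^\top J'^{1/2})(J'^{1/2}Y'U^\top J^{1/2})\big]$$

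have mean square $o(\|U\|^2+\|U'\|^2)$. Together with (20), these estimates show that $\Gamma$ and $\Gamma_{\rm tan}$ add over heads, up to $o(\sum_h\|U^h\|^2)$. Corollary 3 follows from (2) and from (7) applied to the sum of the tangential curls. □

## B PROOFS FOR THE DIFFUSE PHASE

### B.1 Concentration of the denominator

Assume $b<1$, and put $z=\mathbb EZ=\int e^{b_dt}p(t)\,dt$. Integrating (10) over a unit interval at $-\varepsilon\log P$, for small fixed $\varepsilon$, gives $z\ge P^c$. The terms with $\omega_i>1$ have total expectation $O(1)$. The remaining terms $\omega_i1_{\omega_i\le1}$ are independent and lie in $[0,1]$. Chebyshev's and Chernoff's inequalities yield

$$Z/z\to1,\qquad\Pr(Z<z/2)\le e^{-cz},\qquad\mathbb E|s|^2\le\mathbb E\max_is_i\le C/z. \tag{21}$$

The same statements hold after deleting one key.

### B.2 Subexponential memories

Let $\alpha=0$ and $u_i=\sigma_ik_i$. Define

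$$\Phi=\beta^{-1}\sum_i\sigma_i\log(z+\omega_i),\qquad\tilde s_i=\frac{\omega_i}{z+\omega_i},\qquad\nu^2=\mathbb E_q\tilde s_i^2 .$$

The number $\nu$ is deterministic by rotation invariance, and $\nu^2\ge c/(Pz^2)$. We have

$$\nabla\Phi=\sum_i\sigma_i\tilde s_ik_i,\qquad\beta^{-1}\nabla^2\Phi=\sum_i\sigma_i\tilde s_i(1-\tilde s_i)k_i^{\otimes2}.$$

**Approximation by this potential.** Let $Z_{-i}$ and $m_{-i}$ be the denominator and weighted mean key after deleting key $i$. Then $w_i=s_i(k_i-m)=s_i(1-s_i)(k_i-m_{-i})$. On $\{Z_{-i}\ge z/2\}$,

$$|s_i-\tilde s_i|+|w_i-\tilde s_i(1-\tilde s_i)k_i|\le2\tilde s_i\big(|z/Z_{-i}-1|+|m_{-i}|\big).$$

The event and the last factor are independent of $x_i$, and that factor is bounded on the event. It tends to zero by (21) and by

$$\mathbb E|m_{-i}|^2\le\mathbb E\max_jx_j^2+C/z\to0,$$

which uses (9) and $\alpha=0$. The complementary event has probability $o(\nu^2)$. Averaging over the signs gives

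$$\mathbb E|F_U-\nabla\Phi|^2+\mathbb E\|A_U-\beta^{-1}\nabla^2\Phi\|_F^2=o(P\nu^2). \tag{22}$$

Thus $E_{\rm all}(U)^2$ and $\Gamma(U)$ are $o(P\nu^2)$.

**Separation from tied maps.** We first show that

$$\mathbb E_q\tilde s_i^2(1-\tilde s_i)^2\ge c\nu^2,\qquad\operatorname{Var}_q\tilde s_i\ge c\nu^2. \tag{23}$$

Put $t_0=(\log z)/b_d\to\infty$. For $t_i\le t_0$, we have $1-\tilde s_i\ge1/2$. Since $\log p$ has slope at most $-1$ on the positive axis, $\Pr(t_i>t_0)\le\Pr(t_0-1\le t_i\le t_0)$. On the latter interval $\tilde s_i(1-\tilde s_i)\ge c$, which proves the first bound.

For the second, $\tilde s_i$ increases with $x_i$. The ratio of its values at $d^{-1/2}$ and at zero diverges, because $\beta/\sqrt d\to\infty$ and $\omega_i\le1\le z$ at both points. Since $\Pr(x_i>d^{-1/2})\ge c$, it follows that $\tilde s_i=o(\nu)$ on $\{x_i\le0\}$. Cauchy–Schwarz on the other hemisphere gives $\mathbb E_q\tilde s_i\le\nu/\sqrt2+o(\nu)$, proving (23).

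Now let $f_i$ be the $L^2$ normalization of either $(\tilde s_i-\mathbb E_q\tilde s_i)k_i$ or $\tilde s_i(1-\tilde s_i)k_i^{\otimes2}$. In both cases, the pairwise correlations are bounded by $\mu=\max_{i\ne j}|k_i\cdot k_j|$, which tends to zero by (9). Over the signs, $\|\sum_i\sigma_if_i\|_{L^2}^2$ has mean $P$ and variance at most $2P^2\mu^2$. The squared projection of this sum onto any line determined by the keys has mean at most $1+P\mu$. Its squared distance from that line is therefore $(1-o(1))P$.

Tied fields modulo constants form such a line, as do tied Jacobians. By (22) and (23), both $E_{\rm tied}(U)^2$ and $\min_{U_0\in\mathcal C_K}Q(U-U_0)$ are at least $cP\nu^2$ with probability tending to one. This proves part 1 of Theorem 4.

### B.3 Exponential memories

Let $\alpha>0$, so that $z\ge e^{cd}$. Consider the density proportional to $e^{\beta x}(1-x^2)^{(d-3)/2}$. Its mode $x_*$ solves $\beta=(d-3)x_*/(1-x_*^2)$ and has a limit in $(0,1)$. Its negative logarithm has second derivative at least $d-3$. Integration by parts therefore bounds its fourth moment about $x_*$ by $3/(d-3)^2$. With (21), this gives

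$$\mathbb E\sum_is_i(x_i-x_*)^4=O(d^{-2}). \tag{24}$$

**Polynomial fields.** Let $f$ be a vector field whose components are spherical harmonics of a fixed degree $n$. Given $q$ and all the $x_i$, the vectors $f(k_i)$ are independent with means $\mathsf G_n(x_i)f(q)$. Given only the $x_i$, each of $q$ and $k_i$ is uniform. Hence

$$\mathbb E\Big|\sum_is_if(k_i)-x_*^nf(q)\Big|^2\le\|f\|_{L^2}^2\Big[\mathbb E|s|^2+\mathbb E\Big(\sum_is_i\mathsf G_n(x_i)-x_*^n\Big)^2\Big]. \tag{25}$$

By (17), $\mathsf G_n(x)\to x^n$ uniformly. The bracket thus tends to zero by (21) and (24). Expand $\nabla\Phi_d=\sum_nf_n$ into its finitely many harmonic components on the sphere, and choose $u_i=\sum_nx_*^{-n}f_n(k_i)$. This proves part 3.

**Symmetric linear values.** For $U=KS$, equation (25) gives $F_U=x_*Sq+o(1)$ and $F_K=x_*q+o(1)$ in $L^2$. The field $Sq$ is a gradient. It is orthogonal to constants and asymptotically orthogonal to $q$. Hence $E_{\rm all}(U)\to0$ and $E_{\rm tied}(U)=x_*+o(1)$.

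For the Jacobians, set $e_i=k_i-x_*q=(x_i-x_*)q+\Pi k_i$. Then

$$K^\top JK=\sum_is_ie_i^{\otimes2}-\Big(\sum_is_ie_i\Big)^{\otimes2}.$$

Given $q$ and the $x_i$, the first sum has Frobenius variance $O(|s|^2)$ and mean

$$\Big(\sum_is_i(x_i-x_*)^2\Big)qq^\top+\Big(1-\sum_is_ix_i^2\Big)\frac{\Pi}{d-1}.$$

The subtracted term has mean square at most $C\,\mathbb E\sum_is_i(x_i-x_*)^4+C\,\mathbb E|s|^2$. Therefore (21) and (24) yield

$$\mathbb E\Big\|K^\top JK-\frac{1-x_*^2}{d}I\Big\|_F^2=O(d^{-2}).$$

Up to $L^2$ errors of order $d^{-1}$ in probability, $A_U=(1-x_*^2)S/d$ and $A_K=(1-x_*^2)I/d$. These leading terms are symmetric, have norms of order $d^{-1/2}$, and are asymptotically orthogonal. Thus $\Gamma(U)=O(d^{-2})$ in probability, while $\min_{U_0\in\mathcal C_K}Q(U-U_0)\ge c/d$ with high probability. This proves part 2 and completes Theorems 4 and 1. □
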